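# Average entanglement entropy in regular non-Abelian symmetry sectors up to half-system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the average bipartite entanglement entropy of Haar-random pure states of $V$ sites in a symmetry sector of a non-Abelian compact connected Lie group $G$. The sector is assumed to be regular: its highest weight per site converges to an interior point of both the Weyl chamber and the polytope of allowed densities. The subsystem fraction $f\le\frac12$ may approach any value in $(0,\frac12]$. We prove an expansion through constant order in which the choice of states inside the multiplet enters only through a Clebsch–Gordan entropy. For $\mathrm{SU}(2)$ we evaluate this entropy for every local spin and every magnetization. For general $G$ we evaluate it for the full multiplet and for weight spaces at a fixed distance from the highest weight. For semisimple $G$ we also treat weight spaces at regular densities of the Cartan charges, where $\mathrm{SU}(N)$ acquires the correction $\frac12(N-1)^2\log V$. At $f=\frac12$, the relation to the $G$-local entropy conjectured by Chakraborty, Hackl and Kieburg fails by an explicit constant.

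## I. Introduction

Page's formula for the entanglement entropy of a random pure state [1] is the standard reference for eigenstates of chaotic Hamiltonians. Conservation laws modify it. For a $\mathrm U(1)$ charge the modification is known through constant order, including a term of order $\sqrt V$ that appears when the system is cut in half [2–5].

Non-Abelian sectors are harder, because they are generally not direct sums of tensor products. Patil, Hackl, Fagan and Rigol [6] solved the $\mathrm{SU}(2)$ singlet sector and studied approximations for extensive total spin $J$. Chakraborty, Hackl and Kieburg [7] then obtained the constant term by a moment method, for spin-$\frac12$ sites, magnetization $J_z=0$, spin density $0<j<1$ and $f<\frac12$. They left open nonzero magnetization, other groups, and the case $f=\frac12$, for which they made a conjecture.

Related results are known for the $G$-local entropy, which refers only to invariant observables. Bianchi, Donà and Kumar [8] introduced it, and Bianchi, Donà and Muiño [9] expanded it for $\mathrm{SU}(2)$ with general local representations. For the ordinary entropy of chaotic eigenstates, Jindal and Hosur [10] gave a replica analysis for compact groups to logarithmic order.

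Here we address all three questions of [7] for the ordinary entropy, through constant order. We assume throughout that the charge density is regular in the sense of (II.5), which for spin $\frac12$ means $0<j<1$. For $\mathrm{SU}(2)$ the answer is then explicit for all local spins, all magnetizations and all limiting fractions in $(0,\frac12]$, including the crossover at $\frac12-f=O(V^{-1/2})$. For other groups it is explicit in the three situations named in the abstract.

Two ingredients are needed. The first is an inequality for the entropy of a random state in an arbitrary subspace. It uses only the first two moments of the reduced state and lets us work, sector by sector, on the smaller side of the cut. This makes rigorous, for our ensembles, the picture behind the $\sqrt V$ correction of Murthy and Srednicki [11] and the diagonal approximation in holography [12]. The second is the contraction of large representations to oscillators, familiar from quantum local asymptotic normality [13] and from the asymptotics of Clebsch–Gordan (CG) coefficients [14] used in [7]. We combine it with a coherent-state trace formula, in the spirit of the semiclassical entropy limits in [15].

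Section II describes the model and the required asymptotics. Section III proves the inequality and evaluates the resulting terms. Section IV states the theorem and compares it with earlier formulas, and section V lists what remains open.

## II. Review of the model

### A. Hilbert space decomposition

Let $G$ be a non-Abelian compact connected Lie group of rank $r$, with maximal torus $T$ and set of positive roots $\Delta$. An invariant inner product identifies weights with vectors in $\mathbb R^r$. We use Hermitian Cartan charges $H=(H_1,\dots,H_r)$ and ladder operators $E_{-\alpha}=E_\alpha^\dagger$, with $[H,E_\alpha]=\alpha E_\alpha$ and $[E_\alpha,E_{-\alpha}]=\alpha\cdot H$. For $\mathrm{SU}(2)$ this means $H=J_z$, $\alpha=1$ and $E_\alpha=J_+/\sqrt2$. The irreducible representation of highest weight $\mu$ is $R_\mu$, with highest-weight unit vector $v_\mu$.

Every site carries the same finite-dimensional unitary representation. We assume that its weights $w_1,w_2,\dots$, listed with multiplicity, do not lie in an affine hyperplane. Their differences generate a lattice $\Lambda$ with cell volume $|\Lambda|$. Each $E_\alpha$ acts nontrivially, so $\Delta\subset\Lambda$. On $L$ sites, $N^L_\mu$ is the multiplicity of the weight $\mu$ and $n^L_\mu$ is that of $R_\mu$.

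Fix $\lambda$ with $d=n^V_\lambda>0$ and a nonzero subspace $\mathcal E\subset R_\lambda$. We draw $\psi$ uniformly from the unit sphere of
$$\mathcal K=\mathcal E\otimes\mathbb C^d\subset R_\lambda\otimes\mathbb C^d$$
and write $\langle\cdot\rangle$ for the average. The ensemble of [7] has $\mathcal E=\mathbb C|J,0\rangle$. The normalized projectors onto $\mathcal E$ and $\mathcal K$ are $\omega$ and $\Omega$.

The subsystems have $V_A=fV$ and $V_B=(1-f)V$ sites. We study $S_A=S(\rho_A)$, where $S(\rho)=\operatorname{Tr}\eta(\rho)$ and $\eta(s)=-s\log s$. Since $S_A=S_B$, we take $f\le\frac12$.

Let $\mu$ and $\nu$ be the highest weights of $A$ and $B$, and let $c^\lambda_{\mu\nu}$ be the multiplicity of $R_\lambda$ in $R_\mu\otimes R_\nu$. In the state $\Omega$ they have the distribution
$$P(\mu,\nu)=\frac{c^\lambda_{\mu\nu}\,n^A_\mu n^B_\nu}{d},\qquad P(\mu)=\frac{n^A_\mu\tilde n^B_\mu}{d},\qquad \tilde n^B_\mu=\sum_\nu c^\lambda_{\mu\nu}n^B_\nu .\tag{II.1}$$
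Put $\kappa=\mu+\nu-\lambda$. Choose $c^\lambda_{\mu\nu}$ isometric intertwiners $U_k:R_\lambda\to R_\mu\otimes R_\nu$ with orthogonal ranges. For given $\mu$, they define the $G$-covariant channel
$$\Phi_\kappa(\rho)=\frac1{c^\lambda_{\mu\nu}}\sum_k\operatorname{Tr}_{R_\nu}U_k\rho U_k^\dagger .\tag{II.2}$$
The marginal of $\Omega$ on $A$ is then
$$\Omega_A=\bigoplus_\mu e^{-K_A}\,\omega^A_\mu\otimes\mathbb 1_{n^A_\mu},\qquad K_A=\log\frac d{\tilde n^B_\mu},\qquad \omega^A_\mu=\sum_\kappa P(\kappa|\mu)\,\Phi_\kappa(\omega).\tag{II.3}$$
We define $K_B$ and $\omega^B_\nu$ symmetrically. Note that $0\le K_A,K_B\le\log d=O(V)$.

### B. Dimensions and their asymptotics

Let $Z(t)=\sum_ke^{t\cdot w_k}$. For $x$ in the interior of the convex hull of the weights, there is a unique $t=t(x)$ with $\nabla\log Z(t)=x$. We set
$$\beta(x)=\log Z(t)-t\cdot x,\qquad \Sigma(x)=\nabla^2\log Z(t).\tag{II.4}$$
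Thus $\beta>0$ is the entropy of the one-site Gibbs state, $\nabla\beta=-t$, and $\nabla^2\beta=-\Sigma^{-1}$.

Our standing assumption, as $V\to\infty$, is
$$f\to f_\infty\in(0,\tfrac12],\qquad x:=\frac\lambda V\to x_\infty\in\operatorname{int}\operatorname{conv}\{w_k\},\qquad \alpha\cdot x_\infty>0\ \ (\alpha\in\Delta).\tag{II.5}$$
Functions without an argument are evaluated at $x=\lambda/V$. Weyl invariance and strict convexity of $\log Z$ give $\alpha\cdot t>0$, so we can define
$$\gamma_\alpha=e^{-\alpha\cdot t},\qquad \bar n_\alpha=\frac{\gamma_\alpha}{1-\gamma_\alpha},\qquad h=\prod_{\alpha\in\Delta}(1-\gamma_\alpha),\qquad \sigma^2=t\cdot\Sigma t>0.\tag{II.6}$$

Constants $C,c>0$ may change from line to line and are independent of $V$. The symbol $\tilde O$ suppresses powers of $\log V$, and *negligible* means smaller than every power of $1/V$. The number of labels $\mu,\nu$, the dimensions of their representations and the $c^\lambda_{\mu\nu}$ are all at most $V^C$.

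Uniformly for $\mu\in Lw_1+\Lambda$ with $\mu/L$ near $x_\infty$, one has the standard asymptotics (cf. [16])
$$N^L_\mu=\frac{|\Lambda|\,e^{L\beta(\mu/L)}}{\sqrt{\det 2\pi L\Sigma(\mu/L)}}\big(1+O(L^{-1})\big),\qquad n^L_\mu=h(\mu/L)\,N^L_\mu\big(1+O(L^{-1})\big).\tag{II.7}$$
Indeed, $N^L_\mu e^{-L\beta(\mu/L)}$ is the probability that a sum of $L$ independent Gibbs-distributed weights equals its mean. Fourier inversion and Laplace's method give the first formula, since the odd correction integrates to zero. The second follows from Weyl's character formula in the form $n^L_\mu=\sum_{\Delta'\subset\Delta}(-1)^{|\Delta'|}N^L_{\mu+\sum_{\alpha\in\Delta'}\alpha}$.

For all $y$, and uniformly for $x$ near $x_\infty$, we also have
$$n^L_{Lx+y}\le N^L_{Lx+y}\le CL^{-r/2}\exp\big(L\beta-t\cdot y-c|y|^2/L\big).\tag{II.8}$$
For small $|y|/L$ this follows from (II.7) and the concavity of $\beta$. Otherwise use $N^L_\mu\le Z(t')^Le^{-t'\cdot\mu}$ with $t'=t+cy/L$, and absorb the power of $L$ in the exponent.

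Let $\mathcal P(\kappa)$ count the ways to write $\kappa$ as a nonnegative integer combination of positive roots. It grows polynomially, and $t\cdot\kappa\ge c|\kappa|$ on its support. We have
$$c^\lambda_{\mu\nu}\le\mathcal P(\kappa),\quad\text{with equality for large $V$ if } \mu/V_A\to x_\infty \text{ and } |\kappa|=o(V).\tag{II.9}$$
The inequality holds because a highest-weight vector in $R_\mu\otimes R_\nu$ is determined by its component along $v_\mu$, which has weight $\nu-\kappa$. The equality follows from Steinberg's formula [17],
$$c^\lambda_{\mu\nu}=\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\,\mathcal P\big(\pi(\mu+\tfrac{\mu_0}2)+\pi'(\nu+\tfrac{\mu_0}2)-\lambda-\mu_0\big),\qquad \mu_0=\sum_{\alpha\in\Delta}\alpha,$$
where $\pi,\pi'$ run over the Weyl group. Unless both are the identity, the argument has negative inner product with $t$.

### C. Distribution of the subsystem charges

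Write $y=\mu-V_Ax$ and $y'=\nu-V_Bx$, so that $y+y'=\kappa$. Equations (II.7)–(II.9) give
$$P(\mu,\nu)\le CV^{-r/2}\exp\big(-c|\kappa|-c(|y|^2+|y'|^2)/V\big).\tag{II.10}$$
Call $\mu$ *typical* if $|y|\le\sqrt V\log V$, and likewise $\nu$. Call the pair typical if, in addition, $|\kappa|\le\log^2V$. Atypical pairs have negligible probability.

Put $y=z+f\kappa$, so that $y'=-z+(1-f)\kappa$. Let $\tilde V=f(1-f)V$, let $\varphi$ be the centered Gaussian density with covariance $\tilde V\Sigma$, and let $F=\log h-\frac12\log\det\Sigma$. Taylor expansion of (II.7) gives, for typical pairs,
$$P(\mu,\nu)=h\mathcal P(\kappa)e^{-t\cdot\kappa}\,|\Lambda|\varphi(z)\left[1+(1-2f)\left(\frac{z\cdot\nabla F}{\tilde V}+\frac{\nabla^3\beta(z,z,z)}{6\tilde V^2}\right)+\tilde O(V^{-1})\right].\tag{II.11}$$
The factor $h\mathcal P(\kappa)e^{-t\cdot\kappa}$ is the law of $\sum_\alpha k_\alpha\alpha$ for independent geometric variables $k_\alpha$ with means $\bar n_\alpha$. Its mean is $\bar\kappa=\sum_\alpha\bar n_\alpha\alpha$.

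For fixed $\kappa$, the variable $z$ runs over a translate of $\Lambda$. The midpoint rule turns its first moment into a Gaussian integral with error $O(V^{-1/2})$. Writing $\mathbb E$ for expectations under $P$, we obtain
$$\mathbb E z_a=(1-2f)\sum_b\Sigma_{ab}\Big(\partial_bF+\tfrac12\operatorname{Tr}(\Sigma\,\partial_b\nabla^2\beta)\Big)+\tilde O(V^{-1/2}).$$
Since $\nabla^2\beta=-\Sigma^{-1}$, the trace cancels the derivative of $-\frac12\log\det\Sigma$. What remains is $\Sigma\nabla_x\log h=\nabla_t\log h=\bar\kappa$. The second moment of $z$ is read off from $\varphi$, and so
$$\mathbb Ey=(1-f)\bar\kappa+\tilde O(V^{-1/2}),\qquad \mathbb E\,\frac{y\cdot\Sigma^{-1}y}{2V_B}=\frac{rf}2+\tilde O(V^{-1/2}).\tag{II.12}$$

Next apply (II.7)–(II.9) around the density $(\lambda-\mu)/V_B$. Uniformly for typical $\mu$, this gives $\tilde n^B_\mu=N^{V_B}_{\lambda-\mu}(1+\tilde O(V^{-1/2}))$ and
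$$P(\kappa|\mu)\le Ce^{-c|\kappa|},\qquad P(\kappa|\mu)=h\mathcal P(\kappa)e^{-t\cdot\kappa}+o(1)\quad\text{for fixed }\kappa .\tag{II.13}$$
Inserting the formula for $\tilde n^B_\mu$ into (II.3), we find for typical $\mu$
$$K_A=V_A\beta-t\cdot y+\frac{y\cdot\Sigma^{-1}y}{2V_B}+\frac r2\log(1-f)+\log h+\tilde O(V^{-1/2}).\tag{II.14}$$
The same statements hold with $A$ and $B$ exchanged.

### D. Scaling behavior of the Clebsch–Gordan coefficients

Let $\mu/V$ converge to an interior point of the Weyl chamber. A vector of weight $\mu-\delta$ in $R_\mu$ is said to have *depth* $\delta$. Inside limits, $f$ and $x$ stand for their limiting values.

**Oscillator limit.** Put $a_\alpha=E_\alpha/\sqrt{\alpha\cdot\mu}$. At bounded depth, $[a_\alpha,a_\alpha^\dagger]=1+O(1/V)$. Every other commutator of these operators is zero or $O(V^{-1/2})$ times one of them. Normal ordering therefore shows that the expectation of each fixed word in $v_\mu$ converges to its vacuum value for independent oscillators.

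The ordered monomials in the $a_\alpha^\dagger$ applied to $v_\mu$ span $R_\mu$, and at fixed depth they are asymptotically orthogonal. Gram–Schmidt orthonormalization thus embeds $R_\mu$ in Fock space, depth by depth, so that the $a_\alpha$ converge at each depth. Extend them by zero on the orthogonal complement. Finite-particle vectors are a core for the field operators, and convergence of self-adjoint generators on a core implies strong convergence of their unitary groups [18]. Hence, for $\xi^{(V)}\to\xi$ and $\varepsilon^{(V)}\to0$,
$$\exp\Big(\sum_\alpha(\xi^{(V)}_\alpha a^\dagger_\alpha-\text{h.c.})+i\varepsilon^{(V)}\!\cdot(H-\mu)\Big)\longrightarrow D(\xi)\quad\text{strongly},\tag{II.15}$$
where $D$ is the displacement operator.

**Limit of the coupling.** Let $\mu$ be typical and $\kappa$ fixed, and write $b_\alpha$ for the oscillators of $R_\nu$. The normalized raising operators of $R_\mu\otimes R_\nu$ tend to the *total* modes $\sqrt f a_\alpha+\sqrt{1-f}\,b_\alpha$. At total depth $\kappa$, their joint kernel has dimension $\mathcal P(\kappa)$ by (II.9). The limiting kernel has the same dimension: it is the depth-$\kappa$ space of the *relative* modes $\sqrt{1-f}\,a_\alpha-\sqrt f\,b_\alpha$. The kernel projectors therefore converge. Applying lowering operators, we obtain for $\rho$ of bounded depth
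$$\Phi_\kappa(\rho)\longrightarrow\operatorname{Tr}_b(\rho\otimes\tau_\kappa).\tag{II.16}$$
Here $\rho$ sits in the total modes, and $\tau_\kappa$ is the normalized projector onto depth $\kappa$ of the relative modes. Averaging $\tau_\kappa$ with the limiting weights (II.13) gives the thermal state $\tau$ with occupations $\bar n_\alpha$.

**Decay of matrix elements.** Let $\theta(g)$ be the distance from $gT$ to $T$ in an invariant Riemannian metric on $G/T$. For unit vectors $\phi,\phi'\in R_\mu$ supported at depths $|\delta|\le L$,
$$|\langle\phi|g|\phi'\rangle|\le\exp\big(CL-cV\theta(g)^2\big).\tag{II.17}$$
To prove this, let $M_\mu=e^{\mu_0\cdot(H-\mu)}\le1$. First work in the fixed representation $R_{\mu_0}$. If $\|M_{\mu_0}gM_{\mu_0}\phi\|\ge1-\varepsilon$ for a unit vector $\phi$, then both $M_{\mu_0}\phi$ and $gM_{\mu_0}\phi$ lie within $C\sqrt\varepsilon$ of the line $\mathbb Cv_{\mu_0}$. The orbit of this line is an embedding of $G/T$, so $\|M_{\mu_0}gM_{\mu_0}\|\le1-c\theta(g)^2$.

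Now write $\mu=k\mu_0+\mu'$ with an integer $k\ge cV$ and $\mu'$ dominant. The inclusion $R_\mu\subset R_{\mu_0}^{\otimes k}\otimes R_{\mu'}$ gives $\|M_\mu gM_\mu\|\le e^{-cV\theta(g)^2}$. Since $M_\mu^{-1}\le e^{CL}$ at the depths in question, (II.17) follows.

## III. Analytical results

### A. A second-moment bound for arbitrary subspaces

In this subsection $\mathcal K$ is any nonzero subspace of a finite-dimensional space $\mathcal H_A\otimes\mathcal H_B$. Choose eigenbases $|i\rangle$ of $\Omega_A$ and $|l\rangle$ of $\Omega_B$, with eigenvalues $p_i$ and $p'_l$. Give the pair $(i,l)$ the probability $P(i,l)=\langle|\psi_{il}|^2\rangle$, discard pairs of probability zero, and put
$$\epsilon_i^2=\frac1{p_i^2}\sum_lP(i,l)\,p'_l,\qquad \epsilon_l'^2=\frac1{p_l'^2}\sum_iP(i,l)\,p_i .$$

> **Lemma.** Let $\mathcal A$ be a set of pairs. Suppose that $(i,l)\in\mathcal A$ implies $i\in I$, and that $(i,l)\notin\mathcal A$ implies $l\in I'$. Then
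> $$\Big|\langle S_A\rangle+\mathbb E\big[1_{\mathcal A}\log p_i+1_{\mathcal A^c}\log p'_l\big]\Big|\le2\,\mathbb E\big[1_I\log(1+\epsilon_i)+1_{I'}\log(1+\epsilon'_l)\big].\tag{III.1}$$

*Proof.* The second Haar moment gives
$$\langle\rho_A^2\rangle=\frac{\dim\mathcal K}{\dim\mathcal K+1}\Big(\Omega_A^2+\operatorname{Tr}_B[\Omega(\mathbb 1\otimes\Omega_B)]\Big),$$
so $\langle(\rho_A^2)_{ii}\rangle\le p_i^2(1+\epsilon_i^2)$. Define a positive random variable $s$ by $\mathbb E_i\chi(s)=\langle(\rho_A\chi(\rho_A))_{ii}\rangle/p_i$, with functions of $\rho_A$ taken on its support. Then $\mathbb E_i(s/p_i)\le1+\epsilon_i^2$ and $\mathbb E_i(p_i/s)\le1$. Hence
$$\mathbb E_i\cosh\log(s/p_i)\le1+\epsilon_i^2/2.$$
The function $\cosh\sqrt{\,\cdot\,}$ is convex, so Jensen's inequality yields
$$\Big(\frac1{p_i}\Big\langle\sum_l\big|\big((\log\rho_A-\log p_i)\psi\big)_{il}\big|^2\Big\rangle\Big)^{1/2}=\Big(\mathbb E_i\log^2\frac s{p_i}\Big)^{1/2}\le2\operatorname{arsinh}\frac{\epsilon_i}2\le2\log(1+\epsilon_i).$$

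By the Schmidt decomposition, $(\log\rho_A)\psi=(\log\rho_B)\psi$. We may therefore write
$$S_A=-\sum_{\mathcal A}\bar\psi_{il}\big((\log\rho_A)\psi\big)_{il}-\sum_{\mathcal A^c}\bar\psi_{il}\big((\log\rho_B)\psi\big)_{il}.$$
Replace $\log\rho_A$ by $\log p_i$ in the first sum. By Cauchy–Schwarz in $l$ and in the Haar average, each $i\in I$ contributes an error of at most $2p_i\log(1+\epsilon_i)$. The second sum is treated in the same way. ∎

### B. Dimensional selection

We return to the symmetry sectors and choose eigenbases compatible with (II.3), so that $i$ determines $\mu$ and $l$ determines $\nu$. The side of the cut on which we work is selected by the sign of
$$X=(V_B-V_A)\beta+t\cdot(y-y').\tag{III.2}$$
The quantity $X_A=X+t\cdot\kappa=(V_B-V_A)\beta+2t\cdot y$ depends only on $\mu$, and $X_B=X-t\cdot\kappa$ depends only on $\nu$. Since $X_B\le X\le X_A$, the Lemma applies with
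$$\mathcal A=\{X\ge0\},\qquad I=\{X_A\ge0\},\qquad I'=\{X_B<0\}.$$

There are $n^A_\mu\dim R_\mu$ indices $i$ belonging to $\mu$, and $p'_l\le1/n^B_\nu$. Cauchy–Schwarz and (II.7), (II.8) give
$$\sum_{i\in\mu}p_i\epsilon_i\le\Big(n^A_\mu\dim R_\mu\sum_\nu\frac{P(\mu,\nu)}{n^B_\nu}\Big)^{1/2}\le V^C\frac{n^A_\mu}{\sqrt d}\le V^Ce^{-X_A/2}.\tag{III.3}$$
Sectors with $X_A>\log^2V$ thus contribute negligibly to the right side of (III.1). Because $t\neq0$, (II.10) shows that the window $0\le X_A\le\log^2V$ has probability $p_*=\tilde O(V^{-1/2})$. By Jensen's inequality and (III.3), it contributes at most $2p_*\log(1+V^C/p_*)=\tilde O(V^{-1/2})$. The same argument applies to $B$, using $n^B_\nu/\sqrt d\le V^Ce^{X_B/2}$.

It remains to separate the two factors in $p_i=e^{-K_A}\hat p_i$, where $\hat p_i$ is an eigenvalue of $\omega^A_\mu$. We have
$$\mathbb E[-\log\hat p_i\,|\,\mu]=S(\omega^A_\mu),\qquad \mathbb E[1/\hat p_i\,|\,\mu]\le\dim R_\mu.$$
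So $-\log\hat p_i$ can be replaced by $S(\omega^A_\mu)$ without error on $\{X_A\ge0\}$. The event $\{X<0\le X_A\}$ has probability $\tilde O(V^{-1/2})$ by (II.10). Jensen's inequality bounds its contribution to either expression by $\tilde O(V^{-1/2})$. Treating $B$ in the same way, we obtain, uniformly in $\mathcal E$,
$$\langle S_A\rangle=T_{\rm S}+T_{\rm CG}+\tilde O(V^{-1/2}),\tag{III.4}$$
where
$$T_{\rm S}=\mathbb E[1_{X\ge0}K_A+1_{X<0}K_B],\qquad T_{\rm CG}=\mathbb E[1_{X\ge0}S(\omega^A_\mu)+1_{X<0}S(\omega^B_\nu)].\tag{III.5}$$
The names follow [7], except that we keep the logarithmic correction inside $T_{\rm CG}$.

### C. Calculation of $T_{\rm S}$: volume law, square root and constant order

Write $T_{\rm S}=\mathbb EK_A+\mathbb E[1_{X<0}(K_B-K_A)]$. The first term follows from (II.12) and (II.14). If $V_B-V_A>\sqrt V\log^2V$, then $X>0$ for all typical pairs, and the second term is negligible.

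Otherwise $1-2f=\tilde O(V^{-1/2})$, and the bracket in (II.11) is $1+\tilde O(V^{-1})$. By (II.14), both $K_B-K_A$ and $X$ equal $(V_B-V_A)\beta+2t\cdot z$ up to $\tilde O(V^{-1/2})$. To that accuracy, the second term is a lattice sum of
$$|\Lambda|\,\varphi(z)\min\{0,(V_B-V_A)\beta+2t\cdot z\}.$$

We replace the sum by an integral. Cells that avoid the kink give a total midpoint error $O(V^{-1/2})$. Cells that meet it have total Gaussian mass $O(V^{-1/2})$, and the minimum is bounded on them. The Gaussian variable $2t\cdot z$ has standard deviation $\sigma\sqrt V+\tilde O(V^{-1/2})$. Define
$$\Upsilon(s)=\int_s^\infty(s'-s)\,e^{-s'^2/2}\frac{ds'}{\sqrt{2\pi}} .$$
Since $\Upsilon$ has Gaussian decay, both regimes are covered by
$$\begin{aligned}T_{\rm S}={}&fV\beta-\sigma\sqrt V\,\Upsilon\!\left(\frac{(1-2f)\beta\sqrt V}\sigma\right)+r\,\frac{f+\log(1-f)}2\\&+\sum_{\alpha\in\Delta}\big[\log(1-\gamma_\alpha)+(1-f)\bar n_\alpha\log\gamma_\alpha\big]+\tilde O(V^{-1/2}).\end{aligned}\tag{III.6}$$

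### D. Calculation of $T_{\rm CG}$: full multiplet and bounded depth

In each case below we compute $S(\omega^A_\mu)$ up to $o(1)$ along an arbitrary sequence of typical $\mu$, passing to subsequences when convenient. The answer will not depend on that sequence and will be continuous in $f$. It then also gives $T_{\rm CG}$, because the event $X<0$ is negligible unless $f\to\frac12$, where the answers for $A$ and $B$ agree.

For $\mathcal E=R_\lambda$, Schur's lemma shows that $\omega^A_\mu$ is maximally mixed. Weyl's dimension formula gives
$$T_{\rm CG}=\log\big(f^{|\Delta|}\dim R_\lambda\big)+o(1).\tag{III.7}$$

For the other cases we truncate the sum over $\kappa$. Suppose that there is a number $S_0$, possibly depending on $V$ and $\mu$, such that
$$|S(\Phi_\kappa(\omega))-S_0|\le C(1+|\kappa|)\quad\text{for all }\kappa .\tag{III.8}$$
The entropy of a mixture exceeds the mean entropy of its components by an amount between zero and the Shannon entropy of the weights. Apply this with all $|\kappa|\le L$ grouped into one component. By (II.13) and (III.8), restricting $\omega^A_\mu$ to that component changes its entropy by an amount that vanishes as $L\to\infty$, uniformly in $V$. We may therefore take $V\to\infty$ first and $L\to\infty$ afterwards.

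Let $\mathcal E$ be the weight space of weight $\lambda-\delta$, with $\delta$ fixed. The rank of $\Phi_\kappa(\omega)$ is bounded by a polynomial in $|\kappa|$, so (III.8) holds with $S_0=0$. It also holds in the oscillator limit. Equation (II.16) now gives
$$T_{\rm CG}=S\big(\operatorname{Tr}_b(\omega_\delta\otimes\tau)\big)+o(1),\tag{III.9}$$
where $\omega_\delta$ is the normalized projector onto depth $\delta$ of the total modes. This is the output entropy of a thermal attenuator with transmissivity $f$.

For $\delta=0$ the output is thermal with occupations $(1-f)\bar n_\alpha$. Its entropy is $\sum_\alpha\mathfrak s((1-f)\bar n_\alpha)$, where
$$\mathfrak s(n)=(n+1)\log(n+1)-n\log n.$$

For $\mathrm{SU}(2)$ and $\delta=n$, the output is diagonal in the number basis, with probabilities $\pi_k$. Write $(1-s)^{a^\dagger a}={:}e^{-sa^\dagger a}{:}$ and average over the Gaussian coherent-state representation of $\tau$. This gives
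$$\sum_k\pi_k(1-s)^k=\frac{\big(1+s[(1-f)\bar n-f]\big)^n}{\big(1+s(1-f)\bar n\big)^{n+1}}.\tag{III.10}$$

### E. Calculation of $T_{\rm CG}$: logarithm and constant at large depth

Now let $G$ be semisimple, with center $Z_G$, and let $\mathcal E$ be a nonzero weight space of weight $m$. Define $u_\mu(g)=\langle v_\mu|g^{-1}Hg|v_\mu\rangle$. It is linear in $\mu$, and $u_x=u_\lambda/V$ is the moment map of the $T$-action on $G/T$. Let $e_\alpha(g)\in\mathbb C^r$ be the coefficient of $E_{-\alpha}$ in $g^{-1}Hg$, and put
$$\Gamma(g)=\sum_{\alpha\in\Delta}(\alpha\cdot x)(1+2\bar n_\alpha)\operatorname{Re}\,e_\alpha(g)e_\alpha(g)^\dagger .\tag{III.11}$$
Under the Haar probability measure $dg$, let $\varrho$ be the density of $u_x$ at $m/V$. Let $dq$ be the conditional probability measure on the level set $\mathcal M=\{u_x=m/V\}\subset G/T$.

We treat two situations together:

- **(a)** $m/V$ converges to a regular value of $u_{x_\infty}$. We put $\ell=\sqrt V$.
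- **(b)** $G=\mathrm{SU}(2)$, $\lambda=J$ and $J-|m|\to\infty$. We put $\ell=\sqrt{J-|m|}$ and assume $m\ge0$, which a global rotation allows.

In both we prove
$$T_{\rm CG}=\log\big(f^{|\Delta|}\varrho\dim R_\lambda\big)+\frac12\int_{\mathcal M}dq\,\log\det\frac{2\pi e(1-f)\Gamma(q)}{fV}+o(1).\tag{III.12}$$

**Geometry near the level set.** Put $\zeta(g)=(u_\lambda(g)-m)/\ell$ and $d\mathsf m=(V/\ell)^rdg$. For $s\in\mathbb R^r$, let $\theta_s(g)=\theta(g^{-1}e^{is\cdot H}g)$ be the distance by which $e^{is\cdot H}$ moves $gT$. We need four facts.

1. For $R\ge1$, $\mathsf m\{|\zeta|\le R\}\le CR^r$. For bounded $\zeta$ there are coordinates $(q,\zeta)$ in which $d\mathsf m=(\varrho+o(1))\,dq\,d\zeta$. For suitable coset representatives, $\sqrt V e_\alpha/\ell$ has a limit depending only on $q$, and the limit of $V\Gamma/\ell^2$ is uniformly positive definite.
2. There is $\varepsilon>0$ such that $\int_Tds\,e^{-cV\theta_s(g)^2}\le C\ell^{-r}$ whenever $|\zeta(g)|\le\varepsilon\ell$. For almost every $q$, fixed $\zeta$ and large $V$, we have $V\theta_s^2\ge c_q\ell^2|s|^2$ on a fundamental domain of $T/Z_G$ centered at zero.
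3. For all $g,k\in G$, $|\zeta(g)|\le C(1+|\zeta(k)|)\big(1+V\theta(k^{-1}g)^2\big)$.
4. For unit $\phi\in\mathcal E$, $\ \dim R_\lambda\int dk\,|\zeta(k)|^2|\langle\phi|kv_\lambda\rangle|^2\le C$.

Consider (a). A moment map is a submersion exactly where the action is locally free [19], and this is also where $\Gamma>0$. Fact 1 follows from the implicit function theorem, and fact 3 from the Lipschitz continuity of $u_x$. Near $\mathcal M$ the orbit maps are uniformly bi-Lipschitz on small balls. The elements of $T$ that move a point by at most $\varepsilon'$ therefore have measure $O(\varepsilon'^r)$, which gives the first part of fact 2.

The second part holds by compactness whenever $q$, viewed on the limiting level set, has trivial stabilizer in $T/Z_G$. Any other $q$ is fixed by one of the countably many nontrivial elements of finite order. The fixed set of such an element is a proper $T$-invariant symplectic submanifold. On it, $u_{x_\infty}$ is again a moment map, and hence a submersion along the level set. The exceptional $q$ thus form a null set.

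Fact 4 follows from Schur orthogonality, the identity $\|E_{-\alpha}v_\lambda\|^2=\alpha\cdot\lambda$, and
$$(m-u_\lambda(k))\langle\phi|kv_\lambda\rangle=\sum_\alpha e_\alpha(k)\langle\phi|kE_{-\alpha}v_\lambda\rangle .$$

In (b), take $\theta$ to be the polar angle and $q$ the azimuth. Then
$$J(1-\cos\theta)=\ell^2-\ell\zeta,\qquad \varrho=\frac V{2J},\qquad |e_\alpha|^2=\tfrac12\sin^2\theta,$$
and $d\mathsf m=\varrho\,dq\,d\zeta$ exactly. For $|\zeta|\le\ell/2$ we have $J\sin^2\theta\asymp\ell^2$, which gives facts 1 and 2. Fact 3 follows from Taylor's formula for the cosine and $J\sin^2\theta\le2(\ell^2+\ell|\zeta|)$. In fact 4, $\sin^2(\theta/2)$ has the distribution $\mathrm{Beta}(\ell^2+1,\,2J-\ell^2+1)$. So $2J\sin^2(\theta/2)$ has mean $\ell^2+O(1)$ and variance at most $\ell^2+1$, as required.

**The entropy as an integral.** Let $\Phi$ be a mixture of channels $\Phi_\kappa$ with $|\kappa|\le L$, where $1\le L\le\log V$. By Schur's lemma, $\Psi=(\dim R_\mu/\dim R_\lambda)\Phi$ is unital. With $\Pi$ the projector onto $\mathcal E$, define
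$$W=\ell^r\Psi(\Pi),\qquad |g\rangle=gv_\mu,\qquad Q(g)=\langle g|W|g\rangle .$$
Then $0\le W\le\ell^r$ and $[W,H]=0$. The number $\mathcal N=\int Q\,d\mathsf m=V^r\dim\mathcal E/\dim R_\lambda$ does not depend on $\Phi$. Since $\Phi(\omega)=W/\operatorname{Tr}W$, the coherent-state resolution of the identity gives
$$S(\Phi(\omega))=S_0+\log\mathcal N+\frac1{\mathcal N}\int d\mathsf m\,\langle g|\eta(W)|g\rangle,\qquad S_0=\log\dim R_\mu+r\log\frac\ell V.\tag{III.13}$$

**Uniform bounds.** By convexity it suffices to prove the next two estimates for a single intertwiner $U$. The vector $\phi=Uv_\lambda$ has at most $e^{CL}$ Schmidt components, all supported at depth $O(L)$. Resolving the identity in $R_\lambda$, we have for $g'\in G$
$$\Psi(g')v_\mu=\dim R_\mu\int dk\,\operatorname{Tr}_{R_\nu}\big(|g'k\phi\rangle\langle k\phi|\big)\,v_\mu .\tag{III.14}$$
By (II.17), the integrand has norm at most $\exp(CL-cV\theta(k)^2-cV\theta(k^{-1}g'k)^2)$. We also have $\theta(g')\le2\theta(k)+\theta(k^{-1}g'k)$. Finally, $\dim R_\mu\int dk\,e^{-cV\theta(k)^2}=O(1)$, because $\dim R_\mu=O(V^{|\Delta|})$ and $\dim G/T=2|\Delta|$. Together these give
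$$\|\Psi(g')v_\mu\|\le e^{CL-cV\theta(g')^2}.\tag{III.15}$$

We next show that
$$\|W|g\rangle\|\le e^{CL}(1+|\zeta|)^r,\qquad \int d\mathsf m\,|\zeta|^2Q\le e^{CL}\mathcal N .\tag{III.16}$$
For $|\zeta|\le\varepsilon\ell$, the first bound follows from $\Pi=\int_Tds\,e^{is\cdot(H-m)}$, covariance, (III.15) and fact 2. For larger $|\zeta|$ it follows from $W\le\ell^r$.

For the second bound, (II.17) shows that the vector $\langle g|Ukv_\lambda\in R_\nu$ has norm at most $e^{CL-cV\theta(k^{-1}g)^2}$. Expand a unit vector $\phi'\in\mathcal E$ in coherent states and apply Cauchy–Schwarz:
$$\|\langle g|U\phi'\|^2\le e^{CL}\dim R_\lambda\int dk\,e^{-cV\theta(k^{-1}g)^2}|\langle\phi'|kv_\lambda\rangle|^2 .$$
Integrate against $\dim R_\mu|\zeta(g)|^2dg$, use facts 3 and 4, and average over an orthonormal basis of $\mathcal E$. This proves (III.16).

Jensen's inequality, applied to the spectral measure of $W$ in $|g\rangle$ and to its size-biased version, gives
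$$-\eta(Q)-Q\log\|W|g\rangle\|^2\le\langle g|\eta(W)|g\rangle\le\eta(Q).$$
Use $\eta(Q)\le sQ+e^{-s}$ with $s=(r+1)\log(1+|\zeta|)$, together with (III.16). We find
$$|\langle g|\eta(W)|g\rangle|\le CQ\,[L+\log(1+|\zeta|)]+(1+|\zeta|)^{-r-1}.\tag{III.17}$$

**Local limit.** Fix $L$, and let $\Phi$ be the normalized truncation of the mixture in (II.3). Let $\tau_L$ be the corresponding truncation of $\tau$. Fix $(q,\zeta)$ and $s\in\mathbb R^r$, and put
$$\xi_\alpha=\lim\frac{i(s\cdot e_\alpha)\sqrt{\alpha\cdot\lambda}}\ell,\qquad Y=\frac{H-u_\mu(g)}{f\ell}\quad\text{on }R_\mu .$$
By (II.15), $g^{-1}e^{is\cdot(H-u_\lambda(g))/\ell}g$ tends to $D(\xi)$ on the total modes. Likewise $g^{-1}e^{is\cdot Y}g$ tends to $D(\xi/\sqrt f)$ on the modes $a_\alpha$. In particular, the law of $Y$ in $|g\rangle$ has a limit that is independent of $\zeta$.

In (III.14), parametrize $k$ near the identity coset as $\exp\sum_\alpha(\upsilon_\alpha E_{-\alpha}-\text{h.c.})/\sqrt{\alpha\cdot\lambda}$. The measure $\dim R_\mu\,dk$ tends to a constant multiple of Lebesgue measure in $\upsilon$. The integrand converges by section II D and is dominated by $Ce^{-c|\upsilon|^2}$. The limiting integral is the coherent-state resolution of the total modes, so the result is proportional to $\operatorname{Tr}_b(D(\xi)\otimes\tau_L)$ applied to the vacuum.

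Expand $\tau_L$ in displacement operators and use $\operatorname{Tr}D(\upsilon)=\pi^{|\Delta|}\delta(\upsilon)$. This gives
$$\operatorname{Tr}_b\big(D(\xi)\otimes\tau_L\big)=f^{-|\Delta|}\,\hat w_q(s)\,D(\xi/\sqrt f),\qquad \hat w_q(s)=\operatorname{Tr}\,\tau_LD\Big(\sqrt{\tfrac{1-f}f}\,\xi\Big).$$
Unitality of $\Psi$ fixes the overall constant, and we conclude that
$$\big\|\Psi(e^{is\cdot(H-m)/\ell})|g\rangle-\hat w_q(s)\,e^{is\cdot(\zeta+Y)}|g\rangle\big\|\longrightarrow0.\tag{III.18}$$

The operators $D(\xi)$ for different $s$ commute, since they are strong limits of commuting unitaries. Their $r$ generating quadratures are linearly independent by fact 1. Hence $\hat w_q$ is the characteristic function of an even probability density $w_q$, which is a nondegenerate Gaussian times a polynomial.

Now integrate (III.18) over $s$. For almost every $q$, (III.15) and fact 2 justify dominated convergence, and
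$$\big\|W|g\rangle-c_0\,w_q(\zeta+Y)|g\rangle\big\|\to0,\qquad c_0=\frac{(2\pi)^r}{\operatorname{vol}(T/Z_G)} .$$
Because $W$ commutes with $Y$, this is $L^2$ convergence in their joint spectral measure. It follows that $Q$ and $\langle g|\eta(W)|g\rangle$ converge to the averages of $c_0w_q(\zeta+Y)$ and $\eta(c_0w_q(\zeta+Y))$ over the limiting law of $Y$.

**Integration.** On $|\zeta|\le R$, bounded convergence applies by (III.16) and fact 1. The region $|\zeta|>R$ carries at most a fraction $e^{CL}/R^2$ of $\mathcal N$. Thus $\mathcal N=c_0\varrho+o(1)$, which is bounded above and away from zero. By (III.16), (III.17) and fact 1, that region also contributes arbitrarily little to the integral in (III.13) when $R$ is large. The shift by $Y$ disappears on integrating over $\zeta$, and $c_0$ cancels. We obtain
$$S(\Phi(\omega))=S_0+\log\varrho+\int dq\int d\zeta\,\eta(w_q(\zeta))+o(1).\tag{III.19}$$

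It remains to remove the truncation. Apply (III.13), (III.16) and (III.17) to a single channel $\Phi_\kappa$, and use Jensen's inequality for the term $\log(1+|\zeta|)$. Since $\mathcal N$ is independent of the channel, this proves (III.8) for $|\kappa|\le\log V$. For larger $\kappa$, (III.8) is immediate, because both terms on its left are $O(\log V)$.

We may therefore let $L\to\infty$. Up to a normalization tending to one, $w_q$ increases to the density of the same quadratures in the thermal state $\tau$. This density is Gaussian with covariance $(1-f)V\Gamma(q)/(f\ell^2)$. The entropies converge, since $|\eta(w)|\le C\sqrt w$ for bounded $w$. Inserting the Gaussian entropy and $\dim R_\mu\sim f^{|\Delta|}\dim R_\lambda$ into (III.19) proves (III.12).

## IV. Final result and its relation to previous work

Combining (III.4) and (III.6) with sections III D and III E gives the following.

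> **Theorem.** Let $G$ be a non-Abelian compact connected Lie group, let $f\le\frac12$, and assume (II.5). Uniformly in the nonzero subspace $\mathcal E\subset R_\lambda$, a Haar-random state in $\mathcal E\otimes\mathbb C^d$ satisfies
> $$\begin{aligned}\langle S_A\rangle={}&fV\beta-\sigma\sqrt V\,\Upsilon\!\left(\frac{(1-2f)\beta\sqrt V}\sigma\right)+r\,\frac{f+\log(1-f)}2\\&+\sum_{\alpha\in\Delta}\big[\log(1-\gamma_\alpha)+(1-f)\bar n_\alpha\log\gamma_\alpha\big]+T_{\rm CG}+\tilde O(V^{-1/2}),\end{aligned}\tag{IV.1}$$
> with $T_{\rm CG}$ defined in (III.5). For the sectors in Table I, $T_{\rm CG}$ has the listed value up to $o(1)$.

| Group | Subspace $\mathcal E$ | $T_{\rm CG}$ |
|---|---|---|
| any | $R_\lambda$ | $\log(f^{\lvert\Delta\rvert}\dim R_\lambda)$ |
| any | highest-weight line | $\sum_\alpha\mathfrak s((1-f)\bar n_\alpha)$ |
| any | weight space $\lambda-\delta$, $\delta$ fixed | Eq. (III.9) |
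| semisimple | weight space $m$, with $m/V$ tending to a regular value of $u_{x_\infty}$ | Eq. (III.12) |
| $\mathrm{SU}(2)$ | $J_z=m$, with $J-\lvert m\rvert\to\infty$ | $\frac12\log\!\big[\pi e f(1-f)(1+2\bar n)\frac{J^2-m^2}J\big]$ |
| $\mathrm{SU}(2)$ | $J_z=m$, with $J-\lvert m\rvert=n$ fixed | $\sum_k\eta(\pi_k)$, with $\pi_k$ from (III.10) |

*Table I. The Clebsch–Gordan contribution.*

Every sequence of $\mathrm{SU}(2)$ magnetizations has a subsequence falling under one of the last two rows, so these rows cover all $J_z$.

**Volume law and square root.** The leading coefficient is the one-site Gibbs entropy. The second term is negligible for $f_\infty<\frac12$ and equals $-\sigma\sqrt{V/2\pi}$ at $f=\frac12$. Its crossover has the Gaussian form known for Abelian constraints [4, 11].

**Abelian and non-Abelian constants.** Each Cartan direction contributes one copy of the $\mathrm U(1)$ constant [2, 5]. Each positive root contributes one copy of the $\mathrm{SU}(2)$ constant of [7–9].

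**Logarithmic correction.** The coefficient of $\log V$ is $|\Delta|$ for the full multiplet, $|\Delta|-r/2$ for a regular weight space, and zero at bounded depth. For $\mathrm{SU}(N)$ the middle value is $\frac12(N-1)^2$. It applies to $m=0$ whenever this is a weight and no nonempty proper subset of the traceless coordinates of $x_\infty$ sums to zero. Indeed, a critical point is a block-diagonal matrix with spectrum $x_\infty$, and a vanishing diagonal would make each block traceless.

Reference [10] finds the coefficient $|\Delta|/2$ for eigenstates, which carry a single vector of the multiplet. This agrees with our regular weight spaces for $\mathrm{SU}(2)$. When weight spaces are degenerate, the two ensembles are different.

**Spin $\frac12$.** With $j=2J/V$ we have
$$\gamma=\frac{1-j}{1+j},\qquad \bar n=\frac{1-j}{2j},\qquad \sigma^2=\frac{1-j^2}4\log^2\gamma,\qquad \beta=\eta\Big(\frac{1+j}2\Big)+\eta\Big(\frac{1-j}2\Big).$$
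For $m=0$ and $f_\infty<\frac12$, Eq. (IV.1) reduces to the main result of [7]. A magnetization with $J-|m|\to\infty$ adds $\frac12\log(1-m^2/J^2)$. In that regime, at $f=\frac12$,
$$\begin{aligned}\langle S_A\rangle={}&\frac{V\beta}2-\sqrt{\frac{(1-j^2)V}{8\pi}}\,\log\frac{1+j}{1-j}+\frac12\log\frac{\pi eV(1-m^2/J^2)}8\\&+\frac{1-2\log2}4+\log\frac{2j}{1+j}+\frac{1-j}{4j}\log\frac{1-j}{1+j}+o(1).\end{aligned}\tag{IV.2}$$

**The half-system conjecture.** For $m=0$ and $f<\frac12$, Ref. [7] observed that $\langle S_A\rangle=\langle S_A\rangle_G+S_{\rm CG}+o(1)$. Here $\langle S_A\rangle_G$ is the $G$-local entropy and $S_{\rm CG}=\frac12\log\frac{\pi ef(1-f)V}2$. The same relation was conjectured there for $f=\frac12$.

For $0<j<1$ and $f=\frac12$, Eq. (58) of [9] reads, in our notation,
$$\langle S_A\rangle_G=\frac{V\beta}2-\sigma\sqrt{\frac V{2\pi}}+\frac{1-2\log2}4+\frac12\log(1-\gamma)+o(1).$$
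Subtract this from (IV.2) and use $\mathfrak s(\bar n)=-\log(1-\gamma)-\bar n\log\gamma$.

> **Corollary.** For spin-$\frac12$ sites, $J_z=0$, limiting spin density $0<j<1$ and $f=\frac12$,
> $$\langle S_A\rangle=\langle S_A\rangle_G+S_{\rm CG}-\frac12\,\mathfrak s\!\left(\frac{1-j}{2j}\right)+o(1).\tag{IV.3}$$
> The conjectured relation therefore fails at every such density.

At $j=\frac12$ the missing constant is approximately $-0.477$. The quantity $\mathfrak s(\bar n)$ is the entropy of the geometric variable $\kappa=J_A+J_B-J$. The $G$-local entropy counts it whenever $B$ is the smaller side of the cut, which at $f=\frac12$ happens with limiting probability one half.

## V. Discussion and outlook

In regular sectors, the average entropy separates into a part fixed by multiplicities and the output entropy of a covariant channel. The separation requires only the first two Haar moments. It persists at $f=\frac12$ because the logarithm of the ratio of the subsystem multiplicities fluctuates on the scale $\sqrt V$, so nearly square blocks are rare.

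Several regimes lie outside our results. Condition (II.5) excludes densities on a Weyl wall, including $J=o(V)$ for $\mathrm{SU}(2)$, and densities on the boundary of the weight polytope. For higher rank we have not evaluated $T_{\rm CG}$ at singular Cartan densities, apart from the case of bounded depth. We also have not evaluated it for a single vector deep inside a degenerate weight space. The expansion (IV.1) holds in these last two cases, so only the entropy in (III.5) remains to be computed there.
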